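\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Global Convergence for a Single-loop Proximal
Subgradient Algorithm for Structured Fractional Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Tao and Xia proved that their single-loop proximal subgradient algorithm
for structured fractional programs generates a sequence of finite length, which
converges to an exact lifted stationary point, if one of two merit functions has
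the Kurdyka--\L ojasiewicz (KL) property. We give a short, self-contained proof
of this theorem. The idea is to use the relaxation variable of the merit
function as a slack variable, and to choose it so that the merit value after a
step is exactly the Dinkelbach parameter with which the step was computed. At
the resulting point the leading terms of the subgradient cancel, and the KL
inequality bounds each step directly by a telescoping difference. One argument
covers both merit functions, and the calmness hypothesis of the original theorem
is not needed.

\medskip
\noindent\textbf{keywords:} fractional programming, single-loop,
Kurdyka--\L ojasiewicz property, slack variable
\end{abstract}

\section{Introduction}

This paper concerns the fractional program
\begin{equation}\label{P}
\min_{x\in\cS}\ F(x):=\frac{g(x)+h(x)}{f(Kx)},
\end{equation}
in which $\cS\subseteq\R^n$ is convex and compact, $g$ and $f$ are convex and
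possibly nonsmooth, $h$ is smooth and possibly nonconvex, and $K:\R^n\to\R^p$ is
linear. On $\cS$ the numerator is nonnegative and the denominator is positive.
The applications discussed in \cite{HTX} include the following.
\begin{itemize}
\item[(a)] \textbf{Sparse signal recovery} \cite{LSZ}. The numerator is an
$\ell_1$-regularized least-squares function, and the denominator is the sum of
the $\kappa$ largest magnitudes of the entries of $x$.
\item[(b)] \textbf{Limited-angle CT reconstruction} \cite{BLT}. The numerator is
a least-squares function with a total variation penalty, and the denominator is
the Euclidean norm of the discrete gradient.
\item[(c)] \textbf{Portfolio selection} \cite{Pang}. A variance is divided by an
expected return.
\end{itemize}

Dinkelbach's method \cite{Din} replaces \eqref{P} by a sequence of problems with
objective $g+h-\theta_k\,f\circ K$, where $\theta_k$ is the current value of the
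ratio. Bo\c{t} and Csetnek \cite{BC} took a single proximal-gradient step for
each value of the parameter, assuming a smooth denominator. Nonsmooth
denominators and extrapolation were treated in \cite{BDL,LSZ}, and merit
functions containing the conjugate of the denominator appear in
\cite{LSZ,ZZL}. Bo\c{t}, Li and Tao \cite{BLT} allowed linear operators in both
parts of the ratio. Han, Tao and Xia \cite{HTX} then introduced the
fully-splitting proximal subgradient algorithm with relaxation (FPSA) for
\eqref{P}. Their main result \cite[Theorem~9]{HTX} is that, under a
Kurdyka--\L ojasiewicz (KL) assumption, FPSA has finite length and converges to
an exact lifted stationary point.

The proof in \cite{HTX} follows the scheme of \cite{ABS,BST} and applies the KL
inequality at the iterates. It rests on three lemmas and six preparatory
theorems, and for its last step it refers to \cite{BLT}. Much of this work has a
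single cause: the step is computed with the parameter $\theta_k$, while the merit
value at the new iterate is a different number. The difference enters the
subgradient of the merit function and has to be estimated. The merit values form
a second sequence, whose descent and limit have to be established. Finally, the
KL inequality links each step to the next one, so finite length has to be
extracted from a recursion.

Two other works, on different algorithms, offer tools that shorten parts of this
proof. Tao \cite{Tao} obtains subgradients of such quotients from smooth lower
supports, with no calmness assumption on the conjugate. Bonettini, Ochs, Prato
and Rebegoldi \cite[Section~3]{BOPR} apply the KL inequality at auxiliary points
whose merit values lie, up to a vanishing error, between two consecutive terms of
a decreasing sequence. Their framework includes merit functions with an added
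quadratic variable; see also \cite{XLP} for functions of this kind. A direct
combination of these tools still has to estimate the difference above and to
solve the recursion. This leads to the following question.

\smallskip
\textit{Can the KL inequality be applied at a point where the merit value is
exactly $\theta_k$?}
\smallskip

We show that it can. Both merit functions of \cite{HTX} depend on the relaxation
variable $u$ only through $\|x-u\|^2$. We keep the new iterate $x^{k+1}$ and move
$u$ away from it until the merit value reaches $\theta_k$. The required distance
$s_k$ bounds, up to constants, both the step and a subgradient at the resulting
point, and $s_k^2=O(\theta_k-\theta_{k+1})$. With
$\bar\theta=\lim_k\theta_k$, the KL inequality then gives
\[
s_k\le \mathrm{const}\cdot
\big[\phi(\theta_k-\bar\theta)-\phi(\theta_{k+1}-\bar\theta)\big]
\]
in one line, and summation finishes the proof.

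This choice of test point is our contribution. The smooth lower support in
Theorem~\ref{thm:test} is the device of \cite[Proposition~4.2]{Tao}, and the
removal of calmness is due to that device. The finite covering in
Theorem~\ref{thm:main} is the argument of \cite[Lemma~6]{BST}. The one-step
telescoping is \L ojasiewicz's classical argument, in the discrete form used by
Absil, Mahony and Andrews \cite{AMA} for smooth descent methods. All three are
written out below, so the proof relies only on textbook convex analysis.

Section~\ref{sec:pre} collects definitions and assumptions.
Section~\ref{sec:alg} recalls FPSA, introduces the slack $s_k$, and proves
subsequential convergence. Section~\ref{sec:glob} constructs the test points and
proves the main theorem. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\iota_{\cS}$ for the indicator
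function of $\cS$, and $\overline\R:=\R\cup\{+\infty\}$. Let
$\psi:\R^d\to\overline\R$ be finite at $z$. The Fr\'echet subdifferential
$\hat\partial\psi(z)$ is the set of vectors $\xi$ with
\[
\psi(z')\ge\psi(z)+\langle\xi,z'-z\rangle+o(\|z'-z\|)\quad\text{as }z'\to z.
\]
The limiting subdifferential $\partial\psi(z)$ is the set of limits of sequences
$\xi^j\in\hat\partial\psi(z^j)$ with $z^j\to z$ and $\psi(z^j)\to\psi(z)$. The set
of points where it is nonempty is denoted by $\dom\partial\psi$.

For a proper convex $\psi$, both subdifferentials coincide with that of convex
analysis. The conjugate $\psi^*(y):=\sup_z\{\langle z,y\rangle-\psi(z)\}$ then
satisfies
\begin{equation}\label{FY}
\psi^*(y)\ge\langle z,y\rangle-\psi(z),\qquad
\text{with equality if }y\in\partial\psi(z).
\end{equation}

\begin{definition}[\cite{ABRS}]\label{def:KL}
A proper function $\psi$ has the \emph{KL property} at
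$\bar z\in\dom\partial\psi$ if there are an open neighborhood $U$ of $\bar z$, a
number $\eta\in(0,\infty]$ and a continuous concave function
$\phi:[0,\eta)\to[0,\infty)$ such that $\phi(0)=0$, $\phi$ is continuously
differentiable on $(0,\eta)$ with $\phi'>0$, and
\[
\phi'\big(\psi(z)-\psi(\bar z)\big)\,\dist\big(0,\partial\psi(z)\big)\ge1
\qquad\text{whenever }z\in U,\quad 0<\psi(z)-\psi(\bar z)<\eta .
\]
\end{definition}

Lower semicontinuity of $\psi$ is usually part of this definition, but we shall
not need it. The next lemma is standard.

\begin{lemma}\label{lem:closed}
Let $\psi$ be proper, convex and lower semicontinuous. If
$\xi^j\in\partial\psi(z^j)$ and $(z^j,\xi^j)\to(z,\xi)$, then
$\xi\in\partial\psi(z)$ and $\psi(z^j)\to\psi(z)$.
\end{lemma}

\begin{proof}
For every $z'$, the subgradient inequality and lower semicontinuity give
\[
\psi(z')-\langle\xi,z'-z\rangle\ge\limsup_j\psi(z^j)\ge\liminf_j\psi(z^j)
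\ge\psi(z).
\]
This proves the first claim, and the choice $z'=z$ proves the second.
\end{proof}

The following two assumptions are those of \cite{HTX}. They are in force for the
rest of the paper.

\begin{ass}\label{ass1}\leavevmode
\begin{itemize}
\item[(a)] The set $\cS\subseteq\R^n$ is convex and compact.
\item[(b)] The function $g:\R^n\to\overline\R$ is proper, convex and lower
semicontinuous, and $\cS\cap\dom g\neq\emptyset$.
\item[(c)] The function $h:\R^n\to\R$ has an $L$-Lipschitz gradient on an open
set containing $\cS$.
\item[(d)] The function $f:\R^p\to\overline\R$ is proper, convex and lower
semicontinuous, $K(\cS)\subseteq\inte(\dom f)$, and $f\circ K>0$ on $\cS$.
\item[(e)] $g+h\ge0$ on $\cS$.
\end{itemize}
\end{ass}

\begin{ass}\label{ass2}
Either $\ri\cS\cap\ri(\dom g)\ne\emptyset$, or $\cS$ is polyhedral and meets
$\ri(\dom g)$.
\end{ass}

Put $G:=g+\iota_{\cS}$. We use Assumption~\ref{ass2} only through the sum rule
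$\partial G=\partial g+\partial\iota_{\cS}$ \cite[Theorem~23.8]{Rock}. Since
$K(\cS)$ is a compact subset of $\inte(\dom f)$, the function $f$ is continuous on
$K(\cS)$, and $\partial f$ is nonempty and uniformly bounded there
\cite[Theorems~10.1, 23.4 and 24.7]{Rock}.

\begin{definition}[\cite{BDL,HTX}]
A point $\bar x\in\dom G$ is a \emph{(limiting) lifted stationary point} of
\eqref{P} if
\[
0\in f(K\bar x)\big(\partial g(\bar x)+\nabla h(\bar x)
+\partial\iota_{\cS}(\bar x)\big)
-\big(g(\bar x)+h(\bar x)\big)K^\top\partial f(K\bar x).
\]
\end{definition}

\section{The algorithm}\label{sec:alg}

\subsection{Fully-splitting proximal subgradient}

Fix $\sigma\in(0,2)$ and $\delta>0$ with $\delta L<1$. Define
\[
\varphi(x,u):=G(x)+h(x)+\frac{1}{2\delta}\|x-u\|^2,\qquad
\vartheta(x,u):=\frac{\varphi(x,u)}{f(Kx)},
\]
with $\vartheta(x,u):=+\infty$ for $x\notin\dom G$. From any $x^0\in\cS$,
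$u^0\in\R^n$ and $\theta_0\in\R$, FPSA \cite{HTX} computes
\begin{subequations}\label{FPSA}
\begin{align}
y^{k+1}&\in\partial f(Kx^k),\label{ystep}\\
x^{k+1}&=\operatorname*{arg\,min}_{x}\Big\{G(x)+\frac1{2\delta}
\big\|x-u^k+\delta\nabla h(x^k)-\delta\theta_kK^\top y^{k+1}\big\|^2\Big\},
\label{xstep}\\
u^{k+1}&=(1-\sigma)u^k+\sigma x^{k+1},\label{ustep}\\
\theta_{k+1}&=\vartheta(x^{k+1},u^{k+1}).\label{tstep}
\end{align}
\end{subequations}
From now on $k\ge1$, so that $x^k\in\dom G$ and
$\theta_k=\vartheta(x^k,u^k)\in[0,\infty)$. The sequences $\{x^k\}$ and $\{y^k\}$
are bounded. The optimality condition of \eqref{xstep} is
\begin{equation}\label{opt}
v^{k+1}:=\theta_kK^\top y^{k+1}-\nabla h(x^k)-\frac{x^{k+1}-u^k}{\delta}
\in\partial G(x^{k+1}).
\end{equation}

Fix any constants with $0<m<\inf_kf(Kx^k)\le\sup_kf(Kx^k)\le M$. They exist
because $f\circ K$ is continuous and positive on $\cS$. The second merit function
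of \cite{HTX} is
\[
\varpi(x,y,u):=\frac{\varphi(x,u)}{\langle Kx,y\rangle-f^*(y)}
\quad\text{if }\langle Kx,y\rangle-f^*(y)>\frac m2,
\]
with $\varpi:=+\infty$ elsewhere. We treat two settings together, using a common
notation $\Phi$ for the merit function and $D$ for its denominator.
\begin{itemize}
\item[(i)] With no further condition on $f$, let $\Phi:=\varpi$ and
$D(x,y):=\langle Kx,y\rangle-f^*(y)$.
\item[(ii)] If $f$ has a Lipschitz gradient on an open set containing $K(\cS)$,
we may instead let $\Phi(x,y,u):=\vartheta(x,u)$ and $D(x,y):=f(Kx)$.
\end{itemize}
In both settings, $\Phi=\varphi/D$ with $\varphi\ge0$ and $D>0$ on $\dom\Phi$.
Moreover,
\begin{equation}\label{D}
f(Kx')+\langle y,K(x-x')\rangle\le D(x,y)\le f(Kx)
\qquad\text{for }x,x'\in\cS,\ y\in\partial f(Kx').
\end{equation}
Indeed, the outer terms are ordered by the subgradient inequality. The middle
term equals the left one in setting (i), by \eqref{FY}, and the right one in
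setting (ii).

\subsection{Subsequential convergence}

The whole analysis is based on the quantity
\begin{equation}\label{slack}
\Delta_k:=2\delta\big[\theta_kD(x^{k+1},y^{k+1})-(G+h)(x^{k+1})\big].
\end{equation}
It is the value that $\|x^{k+1}-u\|^2$ must take for the ratio $\varphi/D$ at
$(x^{k+1},y^{k+1},u)$ to equal $\theta_k$. We first show that it lies between the
squared step and the decrease of $\theta_k$.

\begin{theorem}\label{thm:slack}
Let $c:=2\delta M/(\sigma(2-\sigma))$. For every $k\ge1$,
\begin{equation}\label{key}
(1-\delta L)\|x^{k+1}-x^k\|^2+\|x^{k+1}-u^k\|^2\ \le\ \Delta_k\ \le\
c\,(\theta_k-\theta_{k+1}).
\end{equation}
\end{theorem}

\begin{proof}
Put $a:=x^{k+1}-x^k$ and $b:=x^{k+1}-u^k$. Then $x^k-u^k=b-a$ and
$x^{k+1}-u^{k+1}=(1-\sigma)b$. By the subgradient inequality for \eqref{opt}, the
descent lemma for $h$ on the convex set $\cS$, and the definition of $\theta_k$,
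\begin{align*}
(G+h)(x^{k+1})
&\le(G+h)(x^k)+\langle v^{k+1}+\nabla h(x^k),a\rangle+\frac L2\|a\|^2\\
&=\theta_kf(Kx^k)-\frac{\|b-a\|^2}{2\delta}+\theta_k\langle y^{k+1},Ka\rangle
-\frac{\langle b,a\rangle}{\delta}+\frac L2\|a\|^2\\
&=\theta_k\big[f(Kx^k)+\langle y^{k+1},Ka\rangle\big]
-\frac{(1-\delta L)\|a\|^2+\|b\|^2}{2\delta}.
\end{align*}
Since $\theta_k\ge0$, the left half of \eqref{D} gives the left half of
\eqref{key}. The right half of \eqref{D} and the definition of $\theta_{k+1}$ give
\[
\Delta_k\le2\delta(\theta_k-\theta_{k+1})f(Kx^{k+1})+(1-\sigma)^2\|b\|^2 .
\]
As $\|b\|^2\le\Delta_k$, we obtain
$0\le\sigma(2-\sigma)\Delta_k\le2\delta(\theta_k-\theta_{k+1})f(Kx^{k+1})$. It
remains to use $0<f(Kx^{k+1})\le M$.
\end{proof}

Set $s_k:=\sqrt{\Delta_k}$, and write $O(s_k)$ for any quantity whose norm is at
most $s_k$ times a constant independent of $k$. By \eqref{key}, the sequence
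$\{\theta_k\}_{k\ge1}$ is nonincreasing, so it has a limit $\bar\theta\ge0$, and
$s_k\to0$. Also,
\begin{equation}\label{steps}
x^{k+1}-x^k=O(s_k),\qquad u^{k+1}-u^k=\sigma(x^{k+1}-u^k)=O(s_k).
\end{equation}

\begin{theorem}\label{thm:sub}
Let $(\bar x,\bar y)$ be an accumulation point of $\{(x^k,y^k)\}$. Then
$\bar y\in\partial f(K\bar x)$, $F(\bar x)=\bar\theta$, and $\bar x$ is a lifted
stationary point of \eqref{P}.
\end{theorem}

\begin{proof}
Take limits along a subsequence on which $(x^{k+1},y^{k+1})\to(\bar x,\bar y)$. By
\eqref{steps}, the points $x^k$, $u^k$ and $u^{k+1}$ also tend to $\bar x$.
Lemma~\ref{lem:closed}, applied to \eqref{ystep} and to \eqref{opt}, yields
\[
\bar y\in\partial f(K\bar x),\qquad
\bar\theta K^\top\bar y-\nabla h(\bar x)\in\partial G(\bar x),\qquad
G(x^{k+1})\to G(\bar x).
\]
The last relation and \eqref{tstep} give $\bar\theta=F(\bar x)$. Stationarity
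follows on multiplying the second relation by $f(K\bar x)$ and using
$\partial G=\partial g+\partial\iota_{\cS}$.
\end{proof}

\section{Global convergence}\label{sec:glob}

\subsection{Test points on the level $\theta_k$}

Fix any unit vector $e\in\R^n$. We shall apply the KL inequality at the points
\[
Z^k:=\big(x^{k+1},\ y^{k+1},\ x^{k+1}+s_ke\big).
\]

\begin{theorem}\label{thm:test}
There is a constant $\zeta>0$ such that, for all large $k$,
\[
\Phi(Z^k)=\theta_k\qquad\text{and}\qquad
\|\xi^k\|\le\zeta s_k\ \text{ for some }\xi^k\in\hat\partial\Phi(Z^k).
\]
\end{theorem}

\begin{proof}
By \eqref{D}, \eqref{steps} and the boundedness of $\{y^k\}$, we have
$D(x^{k+1},y^{k+1})\ge f(Kx^k)+O(s_k)>m/2$ for large $k$. For such $k$, the
equality $\Phi(Z^k)=\theta_k$ is a restatement of \eqref{slack}.

Define two functions of $(x,y,u)$ by
\begin{align*}
N_k&:=G(x^{k+1})+\langle v^{k+1},x-x^{k+1}\rangle+h(x)
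+\frac1{2\delta}\|x-u\|^2,\\
D_k&:=\begin{cases}
f(Kx^k)+\langle y,K(x-x^k)\rangle&\text{in setting (i)},\\
f(Kx)&\text{in setting (ii)}.
\end{cases}
\end{align*}
Both are differentiable near $Z^k$. By \eqref{opt} and \eqref{FY}, we have
$N_k\le\varphi$ and $D\le D_k$, with equalities at $Z^k$. On $\dom\Phi$, where
$\varphi\ge0$ and $D>0$, it follows that
$\Phi\ge\varphi/D_k\ge N_k/D_k$. Thus, near $Z^k$, the quotient $N_k/D_k$ is a
differentiable minorant of $\Phi$, and both take the value $\theta_k$ at $Z^k$. By
the definition of $\hat\partial$,
\[
\xi^k:=\nabla\Big(\frac{N_k}{D_k}\Big)(Z^k)
=\frac{\nabla N_k(Z^k)-\theta_k\nabla D_k(Z^k)}{D(x^{k+1},y^{k+1})}
\in\hat\partial\Phi(Z^k).
\]
Let $q^k:=(K^\top y^{k+1},0,0)$. By \eqref{opt}, \eqref{steps} and the Lipschitz
continuity of $\nabla h$,
\[
\nabla N_k(Z^k)=\Big(v^{k+1}+\nabla h(x^{k+1})-\frac{s_k}{\delta}e,\ 0,\
\frac{s_k}{\delta}e\Big)=\theta_kq^k+O(s_k).
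\]
The gradient $\nabla D_k(Z^k)$ equals $(K^\top y^{k+1},K(x^{k+1}-x^k),0)$ in
setting (i). It equals $(K^\top\nabla f(Kx^{k+1}),0,0)$ in setting (ii), where
$y^{k+1}=\nabla f(Kx^k)$ and $\nabla f$ is Lipschitz. In both settings, therefore,
\[
\nabla D_k(Z^k)=q^k+O(s_k).
\]
The terms $\theta_kq^k$ cancel in $\xi^k$. Since $0\le\theta_k\le\theta_1$ and the
denominator exceeds $m/2$, we conclude that $\xi^k=O(s_k)$.
\end{proof}

\subsection{Finite length}

We can now prove the main theorem. It is \cite[Theorem~9]{HTX}, except that
condition (i) there also requires $f^*$ to be calm at $y^k$ for large $k$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\{(x^k,y^k,u^k)\}$ be
generated by \eqref{FPSA} with $0<\sigma<2$ and $0<\delta<1/L$. Assume either that
\begin{itemize}
\item[\rm(i)] $\varpi$ has the KL property at each point of
$\dom\partial\varpi$, or that
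\item[\rm(ii)] $f$ has a Lipschitz gradient on an open set containing $K(\cS)$,
and $\vartheta$ has the KL property at each point of $\dom\partial\vartheta$.
\end{itemize}
Then
\[
\sum_k\big(\|x^{k+1}-x^k\|+\|u^{k+1}-u^k\|\big)<+\infty,
\]
and $\{x^k\}$ converges to a lifted stationary point of \eqref{P}.
\end{theorem}

\begin{proof}
Work in the corresponding setting. Then $\Phi$ has the KL property on
$\dom\partial\Phi$, since in setting (ii) the idle variable $y$ only adds a zero
block to every subgradient of $\vartheta$.

The sequence $\{Z^k\}$ is bounded, so its set $\Omega$ of accumulation points is
compact. As $s_k\to0$, each $\bar Z\in\Omega$ has the form
$(\bar x,\bar y,\bar x)$ with $(\bar x,\bar y)$ as in Theorem~\ref{thm:sub}. By
\eqref{D} with $x=x'=\bar x$, we have $D(\bar x,\bar y)=f(K\bar x)\ge m$, and so
$\Phi(\bar Z)=F(\bar x)=\bar\theta$. Since $\Phi(Z^k)=\theta_k\to\bar\theta$ and
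$\xi^k\to0$, we also have $0\in\partial\Phi(\bar Z)$. Hence $\Phi$ has the KL
property at $\bar Z$.

Cover $\Omega$ by finitely many of the resulting neighborhoods $U_i$, with data
$\eta_i,\phi_i$ as in Definition~\ref{def:KL}. Put $\eta:=\min_i\eta_i$ and
$\phi:=\sum_i\phi_i$. Then $\phi$ is concave, increasing and nonnegative on
$[0,\eta)$, and $\phi'\ge\phi_i'$. For all large $k$ we have
$r_k:=\theta_k-\bar\theta\in[0,\eta)$. We also have $Z^k\in\bigcup_iU_i$ for all
large $k$, as otherwise $\{Z^k\}$ would accumulate outside this open set.

Let $k$ be large. If $s_k>0$, then $r_k>r_{k+1}\ge0$ by \eqref{key}, and the KL
inequality at $Z^k$, with Theorem~\ref{thm:test}, gives
$1\le\zeta s_k\phi'(r_k)$. Multiplying by $s_k$, and using \eqref{key} and
concavity, we get
\begin{equation}\label{tele}
s_k\le\zeta\,\phi'(r_k)\,s_k^2\le\zeta c\,\phi'(r_k)(r_k-r_{k+1})
\le\zeta c\,\big[\phi(r_k)-\phi(r_{k+1})\big].
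\end{equation}
If $s_k=0$, the inequality between the two ends of \eqref{tele} holds because
$\phi$ is increasing. Summing over $k$ gives $\sum_ks_k<+\infty$, and finite
length follows from \eqref{steps}. In particular $\{x^k\}$ converges, and its
limit is a lifted stationary point by Theorem~\ref{thm:sub}.
\end{proof}

\begin{remark}
Let $\bar x$ be the common limit of $\{x^k\}$ and $\{u^k\}$. Summing \eqref{tele}
from $k$ onward gives the estimate
$\|x^k-\bar x\|+\|u^k-\bar x\|\le C\phi(\theta_k-\bar\theta)$ for some constant
$C$ and all large $k$.
\end{remark}

\begin{remark}
Several parts of the original proof are no longer needed. The identity
$\Phi(Z^k)=\theta_k$ replaces the descent and limit analysis of the values
$\varpi(x^k,y^k,u^k)$ in \cite[Theorem~6]{HTX}. It also removes from the
subgradient the multiple of
$\big(\theta_k-\varpi(x^{k+1},y^{k+1},u^{k+1})\big)K^\top y^{k+1}$, which is
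bounded in \cite[Theorem~7]{HTX} through Lipschitz estimates for $g$, $h$ and the
proximal term. Because $Z^k$ lies on the level \emph{before} the step, the same
$s_k$ governs the subgradient at that level and the decrease from it. Thus
\eqref{tele} involves one step only, and no recursion has to be solved.
\end{remark}

\begin{remark}
Dropping calmness matters for example (a). If $f$ is a norm, then $f^*$ is the
indicator function of the dual unit ball, and $y^{k+1}$ lies on the boundary of
this ball because $Kx^k\ne0$. Calmness in the sense of
\cite[Definition~2]{HTX} requires $f^*$ to be finite on a whole neighborhood of
$y^{k+1}$ (see also \cite[Section~4.1]{Tao}), so it fails at every iterate.
Theorem~\ref{thm:main}(i) has no such restriction.
\end{remark}

\section{Conclusions}\label{sec:con}

We have proved the global convergence theorem of Han, Tao and Xia for FPSA, for
both merit functions and the full range of parameters, and without its calmness
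hypothesis. The proof uses the relaxation variable as a slack, which places the
test point for the KL inequality exactly on the level of the Dinkelbach parameter.
The size of this slack controls the steps and the subgradients, and its square is
controlled by the decrease of the parameter. Finite length then follows from a
single telescoping sum.

\end{document}
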